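# Exact Robust Counterfactual Prediction in Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who has logged behavior under one set of rules wants to know what revenue another set would bring. Peysakhovich, Kroer and Lerer (2019) answer with the RMAC bounds, the worst and best outcomes over the $\epsilon$-equilibria of a revelation game. They prove that their fictitious play procedure, *if* it converges, reaches a *locally* optimal equilibrium. We remove both qualifications for auction revenue. For any logged game and any counterfactual first- or second-price position auction with a reserve, we compute the *global* bounds in polynomial time, with no slack in $\epsilon$. This result uses real-valued bids and priority tie-breaking. On a finite bid grid with random tie-breaking, we show that the problem is NP-hard even for the two-bidder second-price auction, and our algorithm gives certified outer bounds. For smooth value distributions we prove that the bounds widen as $\sqrt\epsilon$ and find the exact constant, which is the same under both tie-breaking rules.

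## 1 Introduction

Platforms regularly change their auctions, and they would like to know the effect beforehand. Structural estimation infers values from logged bids and then solves for an equilibrium of the new auction. Both steps treat bidders as exact optimizers.

Peysakhovich, Kroer and Lerer [18], henceforth PKL, allow regret $\epsilon$ in both steps. Their robust multi-agent counterfactual prediction (RMAC) reports the most pessimistic and most optimistic outcomes consistent with this allowance. They show that computing these outcomes is NP-hard in general. They also propose revelation game fictitious play (RFP) and prove that its limit, when there is one, is a locally optimal $\epsilon$-equilibrium (their Theorem 3). They leave open whether RFP or another algorithm has guarantees in particular classes of games.

A local guarantee is a serious limitation here. Any equilibrium lies inside the true interval, so local optima can make a conclusion look more robust than it is. A global guarantee must cover all approximate equilibria, including those that are mixed or that rank bidders in the wrong order.

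Our main result, Theorem 2, gives such a guarantee for auction revenue, the leading application of RMAC. From $m$ data points, two explicit recursions each produce at most $m+1$ equilibria, and the two bounds are attained among them. The idea is to index bids by the allocation they obtain. The convex envelope of the payment curve then obeys shortest-path inequalities, however values are matched to bids.

We also strengthen PKL's hardness result from specially built games to the second-price auction (Theorem 1), bound the effect of tie-breaking (Theorem 3), and find the sharp rate at which the bounds widen (Theorem 4).

### 1.1 Related Work

RMAC is a form of partial identification. Other bounds in auctions come from weak behavioral assumptions [10], no-regret learning [17], or unknown information structures [21]. Bergemann, Brooks and Morris [3] prove an equivalence of worst-case revenues across formats when the uncertainty concerns information. Theorem 2 gives one when it concerns optimization error.

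We borrow several tools. Describing position auctions by quantiles follows Myerson [16] and Chawla et al. [4], who infer counterfactual revenue under exact equilibrium. Shortest-path descriptions of payments go back to Rochet [19]. Balseiro, Besbes and Castro [2] use paths of deviations to bound what a designer gains from approximate incentive compatibility. In our problem the auction is fixed, and values, participation and the matching of values to ranks all vary. Our treatment of ties is in the spirit of endogenous sharing rules [20].

In general two-player games, sampling finds approximate equilibria in quasi-polynomial time [15], and this is conditionally optimal [9]. For symmetric first-price auctions, recent work studies the computation of an equilibrium [7] and the effect of tie-breaking on fictitious play [12]. We optimize over all approximate equilibria and all values consistent with the data.

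The closest results on rates are those of Agrawal [1] and Chemla [5], following [13]. They find square-root revenue losses for approximate correlated equilibria of complete-information first-price auctions. Theorem 4 concerns private values and independent play. PKL gave a heuristic for its two-bidder uniform case. Hartline, Shah and vonAllmen [11] bound welfare in approximate Bayesian equilibria of large auctions. They remove atoms by perturbing bids, as we do in Theorem 3.

## 2 Auctions as Bayesian Games

There are $N\ge2$ bidders with i.i.d. private values $\theta\in[0,1]$. Utility is value times allocation minus payment.

**Definition 1.** A *position auction* has weights $1=w_1\ge\dots\ge w_N=0$ and a reserve $r\in[0,1]$. Each bidder abstains or bids a real number at least $r$. The $k$-th highest participant receives $w_k$.

- Under *first-price* rules she pays $w_k$ times her bid.
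- Under *second-price* (VCG) rules she pays $\sum_{i=k}^{N-1}(w_i-w_{i+1})b_{(i+1)}$. Here $b_{(i)}$ is the $i$-th highest bid, with abstentions counted as $r$.

The single-item auction has $w_2=0$. Except where we specify a uniform lottery, ties are resolved as follows.

**Assumption 1 (Priority).** Each bidder knows a priority $t\in[0,1]$, such as a time stamp. Priorities have an atomless distribution and may be correlated with values. Equal bids are ordered by priority.

Let $Y_i$ be the $i$-th largest of $N-1$ independent uniform variables on $[0,1]$. A participant who outranks a fraction $q$ of the population has expected allocation
$$x(q)=\sum_{i=1}^{N-1}(w_i-w_{i+1})\Pr(Y_i<q).$$
This polynomial has $x(0)=0$, $x(1)=1$ and $x'>0$ on $(0,1)$. For a single item, $x(q)=q^{N-1}$.

## 3 The Revelation Game of an Auction

We observe actions $d_1,\dots,d_m$ from an arbitrary game $\mathcal G$, and the counterfactual game $\mathcal G'$ is a position auction. Let $\Theta_j\subseteq[0,1]$ be the set of values for which $d_j$ has regret at most $\epsilon$ against the logged play.

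**Assumption 2 (Feasibility).** Each $\Theta_j$ is closed and nonempty, and its minimum and maximum are given.

If some $\Theta_j$ is empty, the data reject the model at this $\epsilon$. With finitely many types, the sets can be found by enumeration.

In the revelation game, data-player $j$ reports a value, a priority and an action in $\mathcal G'$, possibly at random. A *profile* is the joint law of a uniform index $j$ and its report, subject to Assumption 1. Regret and revenue in $\mathcal G'$ are computed with bidders drawn independently from this pooled law.

**Definition 2.** A profile is an *$\epsilon$-Bayesian Nash equilibrium* ($\epsilon$-BNE) if, almost surely, the reported value lies in $\Theta_j$ and the reported action has regret at most $\epsilon$ in $\mathcal G'$. The *RMAC bounds* $R^-(\epsilon)$ and $R^+(\epsilon)$ are the infimum and supremum of expected revenue over all $\epsilon$-BNE.

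PKL's algorithm and mathematical programs likewise constrain both regrets report by report. No purity or monotonicity is required.

**Question 1.** Can we always find the global bounds $R^\pm(\epsilon)$ efficiently?

## 4 Computing Extremal Equilibria

PKL's hardness proofs take $\mathcal G'$ to be a game that is already hard to solve. On a bid grid, hardness appears in the simplest auction.

**Theorem 1.** *Let $\mathcal G'$ be the two-bidder second-price auction with a given finite set of bids, no abstention, and lottery tie-breaking. Computing $R^-(\epsilon)$ from data with binary-encoded multiplicities is NP-hard, even if every $\Theta_j$ is a singleton. If the objective is the mean bid, hardness also holds with the data listed point by point.*

All proofs are in the Appendix. This reduction is from Subset Sum, so it shows weak NP-hardness.

### 4.1 Revelation Sweeps

We return to the auctions of Section 2. Sort the minima of the sets $\Theta_j$ as $l_1\le\dots\le l_m$, and separately sort the maxima as $h_1\le\dots\le h_m$. Put $z_i=x(i/m)$.

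A *candidate* is specified by a cutoff $c$ and a bid function $b$. The data-player owning $l_i$ (pessimistic case) or $h_i$ (optimistic case) reports that value and a priority $t$ uniform on $((i-1)/m,i/m]$. She abstains if $x(t)\le c$ and bids $b(x(t))$ otherwise.

**Algorithm 1 (Revelation sweeps).**

*Pessimistic.* Let $s_0=\#\{i:l_i\le r\}$. For each $s=s_0,\dots,m$:

1. If $s=s_0$, set $c_s=z_s$ and $P_s(z)=rz$. Otherwise set $c_s=\min\{z_s,\epsilon/(l_s-r)\}$ and $P_s(z)=\max\{rz,l_sz-\epsilon\}$, and discard $s$ if $c_s\le z_{s-1}$.
2. For $i=s+1,\dots,m$ set
$$P_i(z)=\max\{P_{i-1}(z),\ P_{i-1}(z_{i-1})+l_i(z-z_{i-1})-\epsilon\}.\tag{1}$$
3. Output cutoff $c_s$, with $b(z)=P_m(z)/z$ for first price and $b=P_m'$ for second price.

*Optimistic.* Let $s_1=\#\{i:h_i<r\}$. For each $s=0,\dots,s_1$:

1. Set $\pi_k=rz_k$ for $0\le k\le s$. For $i>s$ set
$$\pi_i=\epsilon+\min_{0\le k<i}\{\pi_k+h_i(z_i-z_k)\}.\tag{2}$$
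Discard $s$ if $\pi_i<rz_i$ for some $i$.
2. Let $P^+$ be the lower convex envelope of the points $(z_k,\pi_k)$. For $i>s$ and $z\in(z_{i-1},z_i]$, let $\pi(z)=\pi_i-h_i(z_i-z)$.
3. Output cutoff $z_s$, with $b(z)=\inf_{y\ge z}\pi(y)/y$ for first price and $b=(P^+)'$ for second price.

**Theorem 2 (Main theorem).** *Under Assumptions 1 and 2, the following hold for every $\epsilon\ge0$ and every first- or second-price position auction.*

1. *Every candidate output by Algorithm 1 is an $\epsilon$-BNE.*
2. *The least revenue of a pessimistic candidate equals $R^-(\epsilon)$. The greatest revenue of an optimistic candidate equals $R^+(\epsilon)$.*
3. *Given the $z_i$, the algorithm uses $O(m^3)$ arithmetic operations. For rational input, $R^\pm(\epsilon)$ can be computed to $k$ bits in time polynomial in $k$ and the input size, and exactly when $N=2$.*
4. *The two formats have the same pessimistic bound. Their optimistic bounds satisfy $R^+_{\rm second}\le R^+_{\rm first}\le R^+_{\rm second}+N\epsilon$.*

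Data with multiplicities are handled by replacing $i/m$ with cumulative frequencies.

### 4.2 Lotteries and Bid Grids

Hold the sets $\Theta_j$ fixed and vary only the tolerance in $\mathcal G'$. Write $I(\epsilon)=[R^-(\epsilon),R^+(\epsilon)]$, and let $I_{\rm lot}(\epsilon)$ be the corresponding interval under lottery tie-breaking.

**Theorem 3.** *There is a constant $C$ depending only on $N$ such that, for $0\le\epsilon'<\epsilon$,*
$$I(\epsilon')\subseteq I_{\rm lot}(\epsilon)\subseteq I(C\epsilon).$$
*For a single item one can take $C=N$. If bids are restricted to a grid on $[r,1]$ that contains both endpoints and has gaps at most $\kappa$, then every lottery $\epsilon$-BNE has revenue in $I(C(\epsilon+\kappa))$.*

For example, sell one item with lottery tie-breaking, and let the only feasible value be $r-N\epsilon\ge0$. If everyone bids $r$, regret is $\epsilon$ and revenue is $r$. If everyone abstains, every bid has regret at least $N\epsilon$. Abstention is thus locally optimal, and optimistic RFP started there reports zero forever. Algorithm 1 returns the upper bound $r$ at tolerance $N\epsilon$. It returns zero at any smaller tolerance, so the factor $N$ is best possible.

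## 5 RMAC for Small $\epsilon$

Let the data set grow as $\epsilon\to0$. Write $l(q)=l_{\lceil mq\rceil}$ and $h(q)=h_{\lceil mq\rceil}$.

**Assumption 3 (Smoothness).** There are a quantile function $v\in C^1[0,1]$ with $v(0)=0$ and $v'>0$, and continuous functions $\alpha^\pm$ on $(0,1)$, such that
$$(v-l)/\sqrt\epsilon\to\alpha^-,\qquad (h-v)/\sqrt\epsilon\to\alpha^+.$$
The convergence is bounded, and uniform on compact subsets of $(0,1)$.

The next result also covers *averaged* $\epsilon$-BNE, as used in [11]. These require only that the expected regret in $\mathcal G'$, conditional on the reported value, be at most $\epsilon$.

**Theorem 4.** *Fix a position auction of either format with $r=0$. Under Assumptions 2 and 3,*
$$R^\pm(\epsilon)=N\int_0^1(1-q)\,v\,x'\,dq\ \pm\ N\sqrt\epsilon\int_0^1(1-q)\Big(\alpha^\pm x'+\sqrt{2v'x'}\Big)dq+o(\sqrt\epsilon).$$
*This holds for priority $\epsilon$-BNE, lottery $\epsilon$-BNE and averaged $\epsilon$-BNE.*

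The term with $\alpha^\pm$ measures uncertainty about values. The other term measures uncertainty about play in the new auction.

Consider the continuous version of PKL's first experiment, where the log comes from a two-bidder first-price auction with uniform values. Suppose the empirical bid distribution function is uniformly within $o(\epsilon)$ of the uniform one on $[0,1/2]$. Then bid $d$ has regret $(\theta-2d)^2/2+o(\epsilon)$, so $v(q)=q$ and $\alpha^\pm=\sqrt2$. For a counterfactual single-item auction with $N$ bidders,
$$R^\pm(\epsilon)=\frac{N-1}{N+1}\pm\sqrt{2\epsilon}\left(1+\frac{4\sqrt{N-1}}{N+2}\right)+o(\sqrt\epsilon).$$
At $N=2$ this confirms PKL's heuristic.

## 6 Conclusion

For revenue in position auctions, the revelation game can be solved globally by an algorithm that always terminates in polynomial time. The solution also gives an exact equivalence of pessimistic revenues and a sharp sensitivity formula.

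Our results do not show that RFP itself converges, and the algorithm does not cover general counterfactual games. With real bids and lottery tie-breaking we obtain two-sided bounds and the leading term, but the complexity of the exact bounds remains open.

## 7 Appendix

### 7.1 The Revelation Game in Rank Coordinates

Fix a profile. Order reports by action and then by priority, with abstention lowest. The *rank* $Q$ of a report is the probability that an independent report is lower. By Assumption 1, $Q$ is uniform. Let $Z=x(Q)$, with law $\nu$, and let $c=x(\Pr(\text{abstain}))$.

Let $b(x(q))$ be the left-continuous $q$-quantile of the action, counting abstention as $r$. Then $b$ is nondecreasing and equals $r$ on $[0,c]$. Almost surely, a report abstains if $Z\le c$ and bids $b(Z)$ otherwise. Its expected allocation is $A=Z\mathbf 1\{Z>c\}$. Define
$$p(z)=zb(z)\ \text{ (first price)},\qquad p(z)=\int_0^zb\ \text{ (second price)}.$$
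A candidate with nondecreasing $b\ge r$ has $Q=t$, so its cutoff and bid function agree with this notation up to null sets.

**Lemma 1.** *A report pays $p(A)$ in expectation, so revenue is $N\int_{(c,1]}p\,d\nu$. The supremum of the payoffs available to value $\theta$ is*
$$U(\theta)=\sup_{z\in[0,1]}\{\theta z-p(z)\},$$
*whatever the bidder's priority.*

*Proof.* The first-price payment is immediate. Under second-price rules, rank $q$ pays $(w_i-w_{i+1})b(x(Y_i))$ for each $i$ with $Y_i<q$. The expected sum is $\int_0^{x(q)}b$.

A bid that obtains allocation $z$ is at least $b(z)$ and pays at least $p(z)$. Hence no action earns more than $U(\theta)$.

For the converse under first-price rules, a bid slightly above $b(z)$ obtains at least $z$. This approaches a payoff of at least $\theta z-p(z)$ when $\theta\ge b(z)$, and abstention suffices otherwise. Under second-price rules, bidding $\theta$, or abstaining if $\theta<r$, earns $\int_0^1(\theta-b)_+=U(\theta)$. ∎

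Let $P$ be the supremum of the affine minorants of $p$. It is convex, satisfies $rz\le P(z)\le p(z)$, and equals $rz$ on $[0,c]$. Since $\theta z-U(\theta)$ is an affine minorant, $U(\theta)=\sup_z\{\theta z-P(z)\}$. Put
$$D^\uparrow(\theta,a)=\int_a^1(\theta-P')_+,\qquad D^\downarrow(\theta,a)=\int_0^a(P'-\theta)_+.$$
These are the largest gains in $\theta z-P(z)$ from moving up or down from $z=a$. The regret of a report therefore satisfies
$$U(\theta)-\theta A+p(A)\ \ge\ \max\{D^\uparrow(\theta,A),D^\downarrow(\theta,A)\}+p(A)-P(A).\tag{3}$$
The function $D^\uparrow$ is nondecreasing in $\theta$ and nonincreasing in $a$. The reverse holds for $D^\downarrow$.

**Lemma 2.** *In every $\epsilon$-BNE and for every $i$:*

- *(a) $D^\uparrow(l_i,z_{i-1})\le\epsilon$;*
- *(b) if $z_{i-1}<c$, then $D^\uparrow(l_i,0)\le\epsilon$;*
- *(c) if $z_i>c$, then $D^\downarrow(h_i,z_i)\le\epsilon$.*

*Proof.* We have $\Pr(\theta\ge l_i)\ge1-(i-1)/m$, and $\Pr(Z<y)>(i-1)/m$ for $y>z_{i-1}$. The two events thus intersect with positive probability. By (3) and monotonicity, $D^\uparrow(l_i,y)\le\epsilon$. Letting $y\downarrow z_{i-1}$ gives (a). Taking $y=c$ gives (b), because those reports have $A=0$.

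Similarly, for $c<y<z_i$ the event $\{\theta\le h_i,\ Z>y\}$ has positive probability, and $A=Z$ on it. Letting $y\uparrow z_i$ gives (c). ∎

### 7.2 Proofs of Theorems

#### Proof of Theorem 1

**Construction.** Take a Subset Sum instance [8, 14] with positive integers $a_1,\dots,a_n$, total $W$ and target $1\le T\le W$. Write $a(S)=\sum_{i\in S}a_i$. In this proof $O(\cdot)$ hides factors polynomial in $n$ and $W$, and $1/\gamma$ is a sufficiently large polynomial in $n$ and $W$.

Put $K=3n+1$, $m=K+\lceil25K^2/\gamma\rceil$ and $\epsilon=1/(16m)$. The bids are $0=\beta_0<\dots<\beta_{2n}$, together with $1/4$ and $1/2$, where
$$\beta_{2i-1}-\beta_{2i-2}=2W\gamma,\qquad \beta_{2i}-\beta_{2i-1}=a_i\gamma.$$
For a profile, let $C_k=m\Pr(\text{bid}\le\beta_k)$ and $C_{-1}=0$, and define
$$\Phi=\sum_{k=0}^{2n-1}(\beta_{k+1}-\beta_k)(K-C_k).$$
The *pattern* of $S\subseteq\{1,\dots,n\}$ is $C_{2i}=3i+1$ and $C_{2i-1}=3i-1+\mathbf 1\{i\in S\}$. It has $\Phi=\Phi_0-\gamma a(S)$ for a fixed $\Phi_0=O(\gamma)$. Put $\Phi^*=\Phi_0-\gamma T$.

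Let $\tau_j=j-\frac12$ if $j=1$ or $j\equiv2\pmod3$, and $\tau_j=j-1$ otherwise. There are $K$ *low* data points, with values
$$\theta_1=\frac{1/16+\Phi^*}{K-\tau_1},\qquad\theta_j=\frac{1/16}{K-\tau_j}\quad(2\le j\le K).$$
Thus $\beta_{2n}<\theta_1<\dots<\theta_K=1/16$. The other $m-K$ points are *high* and have value $1$. The logged game pays $1$ for naming one's value and $0$ otherwise, so all feasible sets are singletons. All numbers have polynomially many bits.

**Reduction to the sum of bids.** In an $\epsilon$-BNE all high points bid $1/2$. Otherwise, moving from the lowest bid they use to $1/2$ gains at least $1/4$ against every high opponent and loses against nobody. The gain is at least $(m-K)/(4m)>\epsilon$.

Let $f(y)$ be the expected number of low points bidding above $y$, and let $\Sigma=\int_0^{1/2}f$ be the expected sum of their bids. Revenue is $R=m^{-2}\int_0^{1/2}(m-K+f)^2$. Hence
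$$\Sigma\le\frac{m^2R-(m-K)^2/2}{2(m-K)}\le\Sigma+\frac\gamma{100}.$$
It suffices to show that a yes-instance has an $\epsilon$-BNE with $\Sigma=\Phi^*$, and that any $\epsilon$-BNE with $\Sigma\le\Phi^*+\gamma/100$ yields a solution. The mean bid is affine in $\Sigma$, so for that objective $m=K+1$ suffices.

Let $\eta=K-C_{2n}$ and $\eta'=m\Pr(\text{bid}=1/4)\le\eta$. For value $\theta$, the gain from replacing $\beta_k$ by $1/4$, multiplied by $m$, is
$$\theta\Big(K-\eta-\frac{C_{k-1}+C_k}2\Big)-B_k-\Big(\frac14-\theta\Big)\frac{\eta'}2,\tag{4}$$
where $B_k=\frac12\beta_k(C_k-C_{k-1})+\sum_{i>k}\beta_i(C_i-C_{i-1})$. We have $0\le B_k=O(\gamma)$. Summation by parts gives $B_0\le\Phi$, with equality if $\eta=0$.

**Completeness.** Suppose $a(S)=T$. Assign the low points to bids in increasing order according to the pattern of $S$. Each point $j$ gets a bid $\beta_k$ with $(C_{k-1}+C_k)/2\ge\tau_j$. The bid $1/4$ is a best response for every low point. Expression (4) is at most $1/16=m\epsilon$, where for $j=1$ we use $B_0=\Phi^*$. High points best respond by bidding $1/2$. This is an $\epsilon$-BNE with $\Sigma=\Phi^*$.

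**Soundness.** Suppose $\Sigma\le\Phi^*+\gamma/100\le\Phi_0$. We have
$$\Sigma\ge\Phi+\eta(1/4-\beta_{2n})\ge\Phi+\eta/5,\tag{5}$$
so $\eta=O(\gamma)$. If $j=\lceil C_k\rceil\ge1$, some low point of index at least $j$ uses a bid at most $\beta_k$. Applying (4) to that point gives
$$C_{k-1}+C_k\ge2\tau_j-O(\gamma).\tag{6}$$
In particular $C_{k-1}\ge j-2-O(\gamma)$, and $C_{k-1}\ge j-1-O(\gamma)$ when $j\equiv2\pmod 3$. Induction from $C_{-1}=0$ now gives $C_{2i}\le3i+1$ and $C_{2i-1}\le3i$. Therefore
$$\Phi_0\ge\Phi\ge\Phi_0-W\gamma+2W\gamma\sum_{i=0}^{n-1}(3i+1-C_{2i}).$$
Together with $\eta=O(\gamma)$, this shows $C_{2i}>3i$ for $0\le i\le n$.

For $i\ge1$, (6) at $k=2i$ gives $C_{2i-1}\ge3i-1-O(\gamma)$. So $j=\lceil C_{2i-1}\rceil$ is $3i-1$ or $3i$, and in both cases $2\tau_j=j+3i-2$. Then (6) at $k=2i-1$ forces $C_{2i-1}\ge j-O(\gamma)$ and $C_{2i-2}\ge3i-2-O(\gamma)$. The counts are thus within $O(\gamma)$ of the pattern of some $S$, and
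$$\Phi=\Phi_0-\gamma a(S)+O(\gamma^2).$$

Finally, $0<C_0\le1$, so some value at least $\theta_1$ bids zero. Since (4) increases with $\theta$, it is at most $1/16$ at $\theta=\theta_1$, $k=0$. This gives
$$\Phi\ge\Phi^*-\eta(1/8+\theta_1/2)\ge\Phi^*-\eta/6.$$
With (5), we get $\eta\le0.3\gamma$ and $|\Phi-\Phi^*|\le\gamma/20$. Hence $|a(S)-T|<1$, so $a(S)=T$. ∎

#### Proof of Theorem 2

**Pessimistic candidates are equilibria.** For $i>s$, all slopes of $P_{i-1}$ are at most $l_i$. So (1) changes nothing on $[0,z_{i-1}]$, and $P_m=P_i$ on $[0,z_i]$ for every $i\ge s$. In particular $P_m$ is convex, is at least $rz$, and equals $rz$ on $[0,c_s]$. Both bid functions are therefore nondecreasing and at least $r$, and both give $p=P_m$.

For $i>s$, the payoff $l_iz-P_m(z)$ is nondecreasing on $[0,z_i]$. By (1), it nowhere exceeds its value at $z_{i-1}$ by more than $\epsilon$. Thus every $z\in(z_{i-1},z_i]$ has regret at most $\epsilon$.

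For $i\le s$ we have $U(l_i)\le\epsilon$, and these reports have nonnegative payoff. Indeed they abstain, except possibly when $i=s>s_0$, and in that case $P_s(z)\le l_sz$.

**No equilibrium has lower revenue.** Take any $\epsilon$-BNE, with cutoff $c$ and envelope $P$. Let $s$ be the least index at least $s_0$ with $z_s\ge c$.

If $s=s_0$, then $P\ge P_s$ and $c\le c_s$. Otherwise $z_{s-1}<c$, and Lemma 2(b) gives $P(z)\ge l_sz-\epsilon$. At $z=c$ this reads $(l_s-r)c\le\epsilon$. So again $P\ge P_s$ and $c\le c_s$, and $s$ is not discarded.

For $z\ge z_{i-1}$, Lemma 2(a) gives $P(z)\ge P(z_{i-1})+l_i(z-z_{i-1})-\epsilon$. By induction $P\ge P_i$ for all $i\ge s$. Hence
$$\int_{(c,1]}p\,d\nu\ge\int_{(c_s,1]}P_m\,d\nu.$$

**Optimistic candidates are equilibria.** Fix an $s$ that is not discarded. Put
$$U^+(\theta)=\max_k\{\theta z_k-\pi_k\}=\max_z\{\theta z-P^+(z)\},\qquad u_i=U^+(h_i).$$
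Let $i>s$ and $\theta\le h_i$. For $k\ge i$, the minimizer $k'<k$ in (2) satisfies $\theta z_k-\pi_k\le\theta z_{k'}-\pi_{k'}$, because $\theta\le h_k$. So the maximum defining $U^+(\theta)$ is attained at an index below $i$. This has two consequences:
$$\pi(z)=h_iz-u_i+\epsilon\quad\text{on }(z_{i-1},z_i],\tag{7}$$
$$\theta\mapsto\theta z-U^+(\theta)\ \text{ is nondecreasing on }[0,h_i]\text{ whenever }z\ge z_{i-1}.\tag{8}$$

The concave function $h_iz-P^+(z)$ attains its maximum $u_i$ at or before $z_{i-1}$. Its value at $z_i$ is at least $h_iz_i-\pi_i=u_i-\epsilon$. It therefore lies in $[u_i-\epsilon,u_i]$ on $(z_{i-1},z_i]$, which says that
$$P^+\le\pi\le P^++\epsilon\quad\text{on }(z_s,1].\tag{9}$$

Since $s$ is not discarded, $P^+(z)\ge rz$, with equality on $[0,z_s]$. By convexity $P^+(z)/z$ is nondecreasing. So the first-price bid function, which we call $b^+$, is at least $P^+(z)/z$.

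In both formats, then, bids are nondecreasing and at least $r$, and $P^+\le p\le\pi$ on $(z_s,1]$. The first inequality gives $U\le U^+$. The second, with (7), gives value $h_i$ a payoff of at least $u_i-\epsilon$. Abstainers have values below $r$ and no regret.

**No equilibrium has higher revenue.** Take any $\epsilon$-BNE, and let $s$ be the greatest index at most $s_1$ with $z_s\le c$. Then $D^\downarrow(h_i,z_i)\le\epsilon$ for all $i>s$. If $z_i>c$, this is Lemma 2(c). Otherwise $i>s_1$, so $h_i\ge r=P'$ on $(0,z_i)$.

Thus $P(z_i)\le P(z_k)+h_i(z_i-z_k)+\epsilon$ for $i>s$ and $k<i$. Induction gives $rz_i\le P(z_i)\le\pi_i$ for all $i$. So $s$ is not discarded, and convexity gives $P\le P^+$ and $U\ge U^+$. Under second-price rules $p=P$, and the revenue comparison follows from $c\ge z_s$.

Under first-price rules $p$ need not be convex. We use instead that almost every participant satisfies
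$$Zb(Z)\le\theta Z-U^+(\theta)+\epsilon.\tag{10}$$
The $u_i$ are nondecreasing. Let $e\ge s$ be the greatest index such that $u_i\le\epsilon$ for all $s<i\le e$. By (7), $\pi(z)/z$ is nonincreasing on each cell $(z_{i-1},z_i]$ with $s<i\le e$, and increasing on each later cell. By (8), its jumps between cells are upward. Therefore
$$b^+(z)=\begin{cases}\min\{\pi_i/z_i:\ z\le z_i\le z_e\},&z_s<z\le z_e,\\ \pi(z)/z,&z>z_e.\end{cases}$$

*Low ranks.* We claim $b(z_i)\le\pi_i/z_i$ for $s<i\le e$. If $z_i\le c$, this holds because $b(z_i)=r$. Otherwise take $\max\{c,z_{i-1}\}<y<z_i$. With positive probability $\theta\le h_i$ and $Z>y$. Such a report has $U^+(\theta)\le u_i\le\epsilon$, so (10) and (8) give
$$b(y)\le b(Z)\le\theta+\frac{\epsilon-U^+(\theta)}y\le h_i+\frac{\epsilon-u_i}y.$$
Letting $y\uparrow z_i$ proves the claim. Since $b$ is nondecreasing, $b\le b^+$ on $(z_s,z_e]$.

*High ranks.* Let $c'=\max\{c,z_e\}$, and suppose $c'<1$. Choose a nondecreasing function $\vartheta$ such that $\vartheta(Z)$ and $\theta$ have the same law given $Z>c'$. Because $\Pr(\theta>h_i)\le\Pr(Z>z_i)$, we have $\vartheta(z)\le h_i$ for $c'<z<z_i$. Apply (10), then the rearrangement inequality [6] to the term $\theta Z$, and then (8) and (7):
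$$\int_{(c',1]}p\,d\nu\le\int_{(c',1]}\big[\vartheta(z)z-U^+(\vartheta(z))+\epsilon\big]d\nu\le\int_{(c',1]}\pi\,d\nu.$$
Adding the two ranges and using $c\ge z_s$ bounds the revenue by that of the candidate. This proves parts 1 and 2.

**Running time and formats.** Each $s$ needs $O(m^2)$ operations and gives a payment curve with $O(m)$ linear pieces. The recursions only add products of input values and differences of the $z_i$, so all coefficients and breakpoints have polynomial bit length. Revenue is a sum of integrals of polynomials in $q$ whose endpoints are preimages of rationals under $x$. Bisection gives these to any required precision. When $N=2$, $x(q)=q$ and they are rational. This proves part 3.

Both formats have the pessimistic payment curve $P_m$. The optimistic curve is $P^+$ for second price, and by (9) it lies between $P^+$ and $P^++\epsilon$ for first price. This proves part 4. ∎

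#### Proof of Theorem 3

Take a priority $\epsilon'$-BNE and add $\delta(z-c)$ to $b(z)$ for $z>c$, where $0<\delta\le\epsilon-\epsilon'$. Ranks are preserved, ties disappear, and $p$ rises by an amount in $[0,\delta]$. By Lemma 1 the result is an $\epsilon$-BNE under any tie-breaking rule. Letting $\delta\to0$ gives the first inclusion.

Now take a lottery $\epsilon$-BNE and attach independent uniform priorities. Revenue and $U$ are unchanged, as is the regret of abstainers and of bids that are not atoms. An atom occupies an interval of ranks $(q_1,q_2)$. For a value $\theta$ using that bid, the regret at rank $q$ is
$$f(q)=U(\theta)-\theta x(q)+p(x(q))\ge0.$$
On the interval, $f$ is affine in $x(q)$, and its mean is the lottery regret, which is at most $\epsilon$. Equivalence of norms on polynomials of degree less than $N$ gives $\sup f\le C\epsilon$.

For a single item there are two cases. If $f$ is nondecreasing, it is a polynomial in $q-q_1$ with nonnegative coefficients, so its supremum is at most $N$ times its mean. If $f$ is decreasing, it is concave and the factor is at most $2$.

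For a grid, it suffices to consider deviations that do not exceed the bidder's value. Rounding such a bid up to the grid loses at most $\kappa$ in either format. A grid $\epsilon$-BNE is therefore a lottery $(\epsilon+\kappa)$-BNE with real bids. ∎

#### Proof of Theorem 4

Priority $\epsilon$-BNE are averaged $\epsilon$-BNE. So are lottery $\epsilon$-BNE, once independent priorities are attached. We bound the revenue of all averaged equilibria, and then attain the bounds by equilibria without ties. Write $dx=x'(q)\,dq$.

**Outer bounds.** Take any family of averaged $\epsilon$-BNE with $\epsilon\to0$, and put $\lambda(q)=P'(x(q))\ge0$. Since $r=0$, both $p$ and $P$ vanish on $[0,c]$. By (3),
$$\text{revenue}=N\int_0^1(1-q)\lambda\,dx+O(\epsilon),$$
and
$$\mathbb E\Big[\int_Q^1(\theta-\lambda)_+dx\,\Big|\,\theta\Big]\le\epsilon,\qquad \mathbb E\Big[\int_0^Q(\lambda-\theta)_+dx\,\Big|\,\theta\Big]\le\epsilon.\tag{11}$$
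Let $g^-=(l-\lambda)_+$ and $g^+=(\lambda-h)_+$. By Assumption 3, it suffices to show
$$\int_0^1(1-q)g^\pm dx\le\sqrt\epsilon\int_0^1(1-q)\sqrt{2v'x'}\,dq+o(\sqrt\epsilon).\tag{12}$$

The quantile function of $\theta$ lies between $l$ and $h$. So $\Pr(Q<q,\theta>y)$ is at least the length of $\{s<q:l(s)>y\}$. Integrating over $y\in(\lambda(q),l(q))$, and arguing symmetrically for $h$, gives
$$\begin{aligned}J^-(q)&:=\int_0^q(l(s)-\lambda(q))_+ds\le\mathbb E\big[(\min\{\theta,l(q)\}-\lambda(q))_+;\,Q<q\big],\\ J^+(q)&:=\int_q^1(\lambda(q)-h(s))_+ds\le\mathbb E\big[(\lambda(q)-\max\{\theta,h(q)\})_+;\,Q>q\big].\end{aligned}\tag{13}$$
By (11), $\int J^\pm dx\le\epsilon$. This forces $\lambda\to v$ uniformly on compact subsets of $(0,1)$. Indeed $\lambda$ is monotone, so a fixed discrepancy at a point would keep $J^-$ or $J^+$ bounded below on an adjacent interval.

We next localize this estimate. Fix a compact interval $L\subset(0,1)$ and $\eta>0$, and let $q\in L$. For a report with $Q<q$ and $\theta>v(q)+\eta$, the first integral in (11) exceeds a positive constant. Such reports have probability $O(\epsilon)$, so they contribute $O(\epsilon)g^-(q)=o(\epsilon)$ to the first line of (13). Reports with $\theta<v(q)-\eta$ eventually contribute nothing. Using (11) for the remaining reports,
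$$\int_LJ^-dx\le\epsilon\Pr\big(\operatorname{dist}(\theta,v(L))\le\eta\big)+o(\epsilon).$$
The law of $\theta$ converges to that of $v(Q)$. Letting $\eta\to0$, and treating $J^+$ symmetrically, we obtain
$$\int_LJ^\pm dx\le\epsilon|L|+o(\epsilon).\tag{14}$$

Uniformly for $q\in L$ and $0\le u\le g^-(q)/v'(q)=o(1)$, Assumption 3 gives $l(q)-l(q-u)\le(1+o(1))v'(q)u+o(\sqrt\epsilon)$. The analogous bound holds for $h(q+u)-h(q)$. Integrating in $u$ yields
$$g^\pm\le(1+o(1))\sqrt{2v'J^\pm}+o(\sqrt\epsilon)\quad\text{on }L.$$
By Cauchy–Schwarz and (14),
$$\int_L(1-q)g^\pm dx\le\Big(\epsilon|L|\int_L2(1-q)^2v'x'\,dq\Big)^{1/2}+o(\sqrt\epsilon).$$
Summing over a fixed partition of $[\eta,1-\eta]$ and then refining it proves (12) for that range.

For the two ends, let $M=\max v'$ and choose $B$ with $|l-v|,|h-v|\le B\sqrt\epsilon$.

- For $G=(v(q)-B\sqrt\epsilon-\lambda(q))_+$, we have $G\le Mq$ because $v(0)=0$. Hence $J^-\ge\int_0^q(G-Mu)_+du=G^2/(2M)$.
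- For $G=(\lambda(q)-v(q)-B\sqrt\epsilon)_+$, we have $J^+\ge\int_0^{1-q}(G-Mu)_+du\ge\min\{G^2/(2M),(1-q)G/2\}$.

In both cases $(1-q)g^\pm\le\sqrt{2MJ^\pm}+2J^\pm+2B\sqrt\epsilon$. By Cauchy–Schwarz the ends contribute $O(\sqrt{\eta\epsilon})+2\epsilon$. Letting $\eta\to0$ proves (12).

**Attainment.** Use the pessimistic candidate $s=s_0$ and the optimistic candidate $s=0$. Give an interval $(q_1,q_2]$ the respective costs
$$\epsilon+\int_{q_1}^{q_2}\big(l-l(q_1+)\big)dx,\qquad\epsilon+\int_{q_1}^{q_2}\big(h(q_2)-h\big)dx.$$
Unrolling (1) and (2) produces partitions of $(0,q]$ and $(0,i/m]$ such that
$$P_m(x(q))\le\int_0^ql\,dx-\text{total cost}+\epsilon,\qquad\pi_i=\int_0^{i/m}h\,dx+\text{total cost}.\tag{15}$$
The extra $\epsilon$ accounts for an initial interval on which $P_m=0$.

Suppose a piece meets $[\eta,1-\eta]$ in an interval of length $u$. Restricting to that interval only lowers its cost. If $u\le\epsilon^{1/4}$, Assumption 3 and the AM–GM inequality bound the cost below by
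$$\epsilon+(1-o(1))v'x'u^2/2-o(\sqrt\epsilon)u\ \ge\ \sqrt\epsilon\,u\big(\sqrt{2v'x'}-o(1)\big),$$
with $v'x'$ evaluated anywhere in the interval. If $u>\epsilon^{1/4}$, the cost is $\Omega(u^2)-O(\sqrt\epsilon)u$, which eventually exceeds any fixed multiple of $\sqrt\epsilon\,u$. Letting $\eta\to0$, every partition of $(0,q]$ costs at least $\sqrt\epsilon\,(H(q)-o(1))$, uniformly in $q$, where $H(q)=\int_0^q\sqrt{2v'x'}$.

Integrating the first part of (15) over $q$ shows that the pessimistic candidate attains the claimed expansion.

For the optimistic candidate, define
$$F(x(q))=\int_0^qv\,dx,\qquad \Psi(x(q))=H(q)+\int_0^q\alpha^+dx.$$
Then $\pi_i\ge F(z_i)+\sqrt\epsilon\,\Psi(z_i)-o(\sqrt\epsilon)$, uniformly in $i$. Approximate $\Psi$ uniformly by a smooth $\widetilde\Psi$ that is constant near $0$ and near $1$. Since $F''$ is positive and continuous on $(0,1)$, the function $F+\sqrt\epsilon\,\widetilde\Psi$ is convex for small $\epsilon$. The approximation is arbitrarily good, so the convex envelope satisfies $P^+\ge F+\sqrt\epsilon\,\Psi-o(\sqrt\epsilon)$. Both formats have $p\ge P^+$, and integration gives the claimed expansion.

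Finally, run the sweeps with tolerance $\epsilon-\epsilon^2$ and the same sets $\Theta_j$, and apply the perturbation in the proof of Theorem 3 with $\delta=\epsilon^2$. This gives $\epsilon$-BNE without ties and with the same expansions. ∎
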